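# A Short Proof of the Convergence Rate of Federated Multi-Task Learning with Laplacian Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated multi-task learning (FMTL) trains one model per client and couples the models through a regularizer. For Laplacian regularization, Dinh, Vu, Tran, Dao, and Zhang introduced the algorithms FedU and dFedU and gave their convergence rates for strongly convex and nonconvex objectives. In this work, first, we show that a whole communication round is one block-coordinate stochastic gradient step with a small, explicit bias. Then, we obtain both rates from this single lemma by the usual one-step calculations for stochastic gradient descent. The proof covers client sampling and any number of local steps, needs no lower bound on the regularization parameter, and moves data heterogeneity into a lower-order term. We also show that a gradient bound used in the original analysis can fail, and that both rates survive with a suitable heterogeneity constant.

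**Index Terms.** Federated multi-task learning, Laplacian regularization, biased stochastic gradients, client sampling.

## I. Introduction

Federated learning (FL) lets many clients train models without pooling their data [2]. When the clients' distributions differ, one shared model may serve each of them poorly. Federated multi-task learning (FMTL) [3] instead fits separate models and penalizes the differences between related ones.

Dinh *et al.* [1] take the penalty to be a graph Laplacian form. Their algorithm FedU alternates local stochastic gradient descent (SGD) on a random set of clients with a regularization step. Their main results, Theorems 1 and 2 of [1], give its convergence rates in strongly convex and nonconvex cases.

The proofs in [1] expand a round into three sums over local iterates that depend on the sampled set. Each sum is estimated separately in each theorem, with auxiliary parameters to be tuned. A drift term, bounded through its own recursion, is carried along. Most of this work can be avoided, because the regularization step acts on the local gradients as a nonexpansive matrix and so cannot enlarge their noise or drift.

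This work makes three contributions:

- We prove one lemma that bounds the bias and the second moment of a round. It rests on a matrix identity and the triangle inequality, with no recursion to unroll. After it, the local iterates, the sampling matrix, and the graph play no further role.
- We deduce both theorems of [1], with the same outputs, step-size limits, and ranges of $T$. In our bounds heterogeneity costs $\widetilde{\mathcal O}(T^{-2})$ instead of $\widetilde{\mathcal O}(T^{-1})$ in strongly convex cases, and $\mathcal O(T^{-2/3})$ instead of $\mathcal O(T^{-1/2})$ in nonconvex cases.
- We give a counterexample to Lemma 1 of [1], which defines the heterogeneity constant in those theorems, and determine the effect on each theorem.

The two theorems are proved in Appendices A–D. No result of [1] is used.

## II. Related Work

**Federated Multi-Task Learning.** FMTL goes back to MOCHA [3]. With one local step and no sampling, FedU is the strategy of Nassif *et al.* [4], who proved its mean-square stability for twice differentiable, strongly convex losses. Ben Issaid *et al.* [5] extended the formulation of [1] to sheaf Laplacians and analyzed a different algorithm. We know of no proof of the two theorems on FedU other than that of [1].

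**Local Updates as Biased Gradients.** Ajalloeian and Stich [6] analyze SGD with a general biased oracle. Reading a round of FedAvg as a biased gradient step is an established approach [7], [8], reviewed in [9, Sec. 3.1]. We apply it to the local and regularization steps together, and treat client sampling as in randomized coordinate descent [10]. Letting unsampled clients run imaginary updates is the *virtual full participation* of Pillutla *et al.* [11], also used in [12]. Measuring heterogeneity only at the optimum follows Khaled *et al.* [13].

**Stochastic Gradient Descent.** The passage from a one-step inequality to a rate is standard. As in [1], [7], we use the exponential weights and step-size tuning of Stich [14], and the randomly chosen output of Ghadimi and Lan [15]. We include these short arguments in full.

## III. Federated Multi-Task Learning: Problem and Algorithms

### A. The FMTL Problem with Laplacian Regularization

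Client $k\in\{1,\dots,N\}$ has a model $w_k\in\mathbb R^d$ and a loss $F_k$. Let $W\in\mathbb R^{dN}$ stack the models, and let $F(W)=\sum_kF_k(w_k)$. Let $L$ be the Laplacian of a graph with symmetric weights $a_{k\ell}\ge0$. For $\eta\ge0$, put
$$\rho=\|L\|,\qquad Q=\eta\,L\otimes I_d,\qquad\text{so that}\qquad 0\preceq Q\preceq\eta\rho I.$$
The problem is
$$\min_W\ J(W)=F(W)+\tfrac12W^TQW,\tag{1}$$
and $W^*$ denotes a minimizer, whose existence is assumed as in [1].

**Remark 1.** The factor $\frac12$ is missing from the displayed objective in [1]. The algorithms and proofs there use $\nabla J(W)=\nabla F(W)+QW$, which is the gradient of (1).

**Assumption 1 (Smoothness).** Every $\nabla F_k$ is $\beta$-Lipschitz.

**Assumption 2 (Strong convexity).** Every $F_k$ is $\alpha$-strongly convex, with $\alpha>0$.

**Assumption 3 (Bounded variance).** At every $W$, the stacked stochastic gradient satisfies $\mathbb E\nabla\widetilde F(W)=\nabla F(W)$ and $\mathbb E\|\nabla\widetilde F(W)-\nabla F(W)\|^2\le\sigma_1^2$.

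### B. FedU and dFedU in Matrix Notation

Let $\mu$ be the local step-size, $R$ the number of local steps, and $h=\mu R$. In round $t$ of FedU [1, Algorithm 1], a uniformly random set of $S$ clients is drawn. Each sampled client takes $R$ SGD steps from $w_k^{(t)}$ and reaches $w_{k,R}$. For the other clients, $w_{k,R}=w_k^{(t)}$. The sampled models then become
$$w_k^{(t+1)}=w_{k,R}-h\eta\sum_{\ell\ne k}a_{k\ell}(w_{k,R}-w_{\ell,R}),$$
and the rest stay unchanged. Client sets and mini-batches are drawn afresh and independently. The decentralized algorithm dFedU is the case $S=N$.

For the analysis, write $W=W^{(t)}$ and let *all* clients run their local steps:
$$Y_0=W,\qquad Y_{r+1}=Y_r-\mu\nabla\widetilde F(Y_r).$$
Let $P$ be the orthogonal projection onto the coordinates of the sampled clients. Clients do not interact during local steps, so the round is exactly
$$W^{(t+1)}=(I-hPQ)\big(W+P(Y_R-W)\big).\tag{2}$$
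Given the past, $P$ is independent of the local trajectory and its gradient noise.

## IV. Federated Multi-Task Learning: Convergence Rate

In this section, we state the lemma and the two rates, and compare them with [1]. Let $\mathbb E_t$ be the expectation given everything before round $t$, and set
$$\tau=\frac SN,\qquad \beta_J=\beta+\eta\rho,\qquad s=\frac{\sigma_1}{\sqrt R},\qquad \sigma_*=\|\nabla F(W^*)\|.$$

**Lemma 1 (One round is one biased step).** *Let Assumptions 1 and 3 hold and $0<h\le1/(2\beta_J)$. Write $W=W^{(t)}$, $W^{(t+1)}=W-hZ$, and $b=2h(\beta_J\|\nabla F(W)\|+\beta s)$. Then*
$$\|\mathbb E_tZ-\tau\nabla J(W)\|\le\tau b,\qquad \mathbb E_t\|Z\|^2\le3\tau\big(\|\nabla J(W)\|^2+s^2+b^2\big).$$

*Proof.* See Appendix B.

In strongly convex cases, the output is the weighted average used in [1]:
$$\widetilde W^{(T)}=\frac1{\Theta_T}\sum_{t<T}\theta^{(t)}W^{(t)},\qquad \theta^{(t)}=\Big(1-\frac{h\tau\alpha}4\Big)^{-(t+1)},\qquad \Theta_T=\sum_{t<T}\theta^{(t)}.$$
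Let $\Delta^{(0)}=\|W^{(0)}-W^*\|^2$.

**Theorem 1 (Strongly convex cases).** *Let Assumptions 1–3 hold. Let $0<\bar h\le\alpha/(12\beta\beta_J)$ and $T\ge4/(\bar h\alpha\tau)$, and take any*
$$V\ge\frac{24\,s^2}{\alpha\tau T}+\frac{576\,\beta_J^2\sigma_*^2}{\alpha(\alpha\tau T)^2}.\tag{3}$$
*Then, for some $\mu\le\bar h/R$,*
$$\mathbb E\big[J(\widetilde W^{(T)})-J(W^*)\big]\le\alpha\Delta^{(0)}e^{-\bar h\alpha\tau T/4}+2V\log^2\!\Big(e+\frac{\alpha\Delta^{(0)}}V\Big),\tag{4}$$
*where the last term is zero if $V=0$.*

*Proof.* See Appendix C.

In nonconvex cases, the output is $W^{(t^*)}$, with $t^*$ uniform on $\{0,\dots,T-1\}$. Let $\Delta_J=J(W^{(0)})-J(W^*)$ and $A=\beta_J\Delta_J/(\tau T)$. The theorems of [1] are stated in terms of a constant $\sigma_2$, defined in [1, Lemma 1] by the property
$$\|\nabla F(W)\|^2\le\sigma_2^2+\|\nabla J(W)\|^2\quad\text{for all }W.\tag{5}$$

**Theorem 2 (Nonconvex cases).** *Let Assumptions 1 and 3 hold, and let $\sigma_2$ satisfy (5). Let $0<\bar h\le1/(12\beta_J)$ and $T\ge1$. Then, for some $\mu\le\bar h/R$,*
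$$\mathbb E\|\nabla J(W^{(t^*)})\|^2\le\frac{2\Delta_J}{\bar h\tau T}+8s\sqrt A+20(\sigma_2A)^{2/3}.\tag{6}$$

*Proof.* See Appendix D.

We now specialize to the form given in [1]. The step-size limits there are $\tilde\mu_1=\min\{1/q,2/(\eta\rho)\}$ and $\tilde\mu_2=\min\{1/v,2/(\eta\rho)\}$, for explicit constants $q$ and $v$. Dropping positive terms from their definitions gives
$$q\ge\frac{128\beta^2\eta\rho}{\alpha^2}+\frac{96\beta^2}\alpha\ge\frac{96\beta\beta_J}\alpha,\qquad v\ge120\beta_J.$$
Hence we may take $\bar h=\tilde\mu_1$ in Theorem 1 and $\bar h=\tilde\mu_2$ in Theorem 2.

**Corollary 1 (Theorems 1 and 2 of [1]).** *Let Assumptions 1 and 3 hold, and let $\sigma_2$ satisfy (5).*

*(a) Under Assumption 2, for every $T\ge4N/(\tilde\mu_1\alpha S)$ some $\mu\le\tilde\mu_1/R$ gives*
$$\mathbb E\big[J(\widetilde W^{(T)})-J(W^*)\big]\le\alpha\Delta^{(0)}e^{-\frac{\tilde\mu_1\alpha ST}{4N}}+\widetilde{\mathcal O}\Big(\frac{\sigma_1^2}{\alpha TRS}+\frac{\sigma_2^2}{\alpha TS}\Big).$$
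*Thus $\widetilde{\mathcal O}\big(\frac1{\alpha S}+\frac{\sigma_1^2}{\alpha RS\varepsilon}+\frac{\sigma_2^2}{\alpha S\varepsilon}\big)$ rounds suffice for error $\varepsilon$.*

*(b) With $M^2=R\sigma_2^2+\sigma_1^2$, for every $T\ge1$ some $\mu\le\tilde\mu_2/R$ gives*
$$\mathbb E\|\nabla J(W^{(t^*)})\|^2\le\mathcal O\Big(\frac{\Delta_J}{TS}+\frac{\Delta_J^{1/2}M}{\sqrt{TRS}}\Big).$$
*Thus $\mathcal O\big(\frac1{S\varepsilon}+\frac{\sigma_1^2}{\varepsilon^2RS}+\frac{\sigma_2^2}{\varepsilon^2S}\big)$ rounds suffice for error $\varepsilon$.*

*Proof.* (a) At $W^*$, (5) gives $\sigma_*\le\sigma_2$. We use only the weaker bound $\sigma_*^2\le(\beta/\alpha)\sigma_2^2$. Since $1/(\alpha\tau T)\le\alpha/(48\beta\beta_J)$, condition (3) holds for
$$V=24N\,\frac{\sigma_1^2}{\alpha TRS}+\frac{12N\beta_J}\alpha\,\frac{\sigma_2^2}{\alpha TS}.$$

(b) We have $s,\sigma_2\le M/\sqrt R$, and $(\sigma_2A)^{2/3}\le A+\sigma_2\sqrt A$ by the AM–GM inequality. So the right side of (6) is at most
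$$\frac{4N}{\tilde\mu_2}\,\frac{\Delta_J}{TS}+28\sqrt{N\beta_J}\,\frac{\Delta_J^{1/2}M}{\sqrt{TRS}}.$$

The round counts follow by making each term at most $\varepsilon/3$. ∎

The statements in [1] also assume $\eta\rho>2\beta$. Their bounds contain further nonnegative terms, of order $T^{-2}$ in (a) and $T^{-2/3}$ in (b), with matching terms in the round counts. They therefore follow from Corollary 1.

**Remark 2.** We read those statements as their proofs require. The step-size is chosen after $T$. The hidden constants depend on $N$, $\alpha$, $\beta$, and $\eta\rho$, and up to numerical factors ours are no larger than those in Appendices D and E of [1]. Finally, [1, Theorem 2] prints $M^2$ where (b) has $M$. This is a misprint: the preceding line of its proof and its round count both correspond to $M$.

It remains to discuss $\sigma_2$. Lemma 1 of [1] asserts that, whenever $\eta\rho>2\beta$, property (5) holds with the value
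$$\hat\sigma_2=\|\nabla F(0)\|\sqrt{\eta\rho/(\eta\rho-2\beta)}.$$
This is false, and (5) may fail for every finite constant (Section V-A).

Part (a) nevertheless holds with $\sigma_2=\hat\sigma_2$, whether or not (5) does. Indeed, $F(W^*)\le J(W^*)\le J(0)=F(0)$, so the facts in Appendix A give
$$\sigma_*^2\le2\beta\big(F(0)-\min F\big)\le\frac\beta\alpha\|\nabla F(0)\|^2\le\frac\beta\alpha\hat\sigma_2^2,$$
which is all that the proof of (a) used.

Part (b) with $\sigma_2=\hat\sigma_2$ is false (Section V-B). The following supplement, which is not needed for the results above, provides a constant that always works.

**Proposition 1.** *Under Assumptions 1 and 3 alone, the conclusion of Corollary 1(b) holds with $\sigma_2^2$ replaced by $\|\nabla F(W^{(0)})\|^2+\beta_J\Delta_J$.*

*Proof.* See Appendix E.

## V. Examples

In this section, we justify the two negative claims above. Both examples have $N=2$, $d=1$, and $a_{12}=1$, so that $\rho=2$.

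### A. Failure of the Global Gradient Bound

Take $F_1(w)=w^2/2$, $F_2(w)=w^2$, and $\eta=3$. Then $\eta\rho=6>4=2\beta$. At $W=z(8,7)$ we have $\nabla F=z(8,14)$ and $\nabla J=z(11,11)$. Thus $\|\nabla F\|^2-\|\nabla J\|^2=18z^2$ is unbounded, and no $\sigma_2$ satisfies (5). The slip in [1, Appendix B] is the replacement of $-\|QW\|^2$ by $-\eta^2\rho^2\|W\|^2$.

### B. Tightness of the Order $T^{-2/3}$

Let $(c_1,c_2)=(5,3)$, $\eta=2$, and
$$F_k(w)=\begin{cases}\frac12(|w|-c_k)^2,&|w|\ge c_k/2,\\[2pt] \frac14c_k^2-\frac12w^2,&|w|<c_k/2.\end{cases}$$
Then $\beta=1$, $\eta\rho>2\beta$, and $\hat\sigma_2=0$. Run FedU from $(4,4)$ with exact gradients, $R=1$, $S=2$, and any $0\le h\le1/4$.

At $W=(4+x,4-x)$ with $0\le x\le1$, we have $\nabla J=(-y,y)$, where $y=1-5x$. One round maps $x$ to $(1-4h)(x+h(1-x))$, so
$$y_{t+1}=(1-h)(1-4h)\,y_t+16h^2,\qquad y_0=1.$$
This sequence stays between the fixed point $16h/(5-4h)$ and $1$, which keeps $x$ in the stated range. It follows that $y_t\ge\max\{3h,\,1-5ht\}$.

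If $h\ge T^{-1/3}/10$, then every $y_t\ge0.3\,T^{-1/3}$. Otherwise $y_t\ge1/2$ for all $t\le T^{1/3}$. In both cases,
$$\mathbb E\|\nabla J(W^{(t^*)})\|^2\ge\tfrac16T^{-2/3}.$$
This excludes the rate $\mathcal O(1/T)$ that $\sigma_1=\hat\sigma_2=0$ would give.

Here $\nabla F(W)=W+\nu(W)$ with $\|\nu\|^2\le34$. Hence
$$\|\nabla J\|^2-\|\nabla F\|^2=2W^TQW+\|QW+\nu\|^2-\|\nu\|^2\ge-34.$$
So Theorem 2 applies with $\sigma_2^2=34$, and its exponent $2/3$ cannot be improved.

## VI. Conclusion

This work has derived the convergence rates of FedU and dFedU from one estimate on the bias and second moment of a round. The argument holds for every $\eta\ge0$ and shows that heterogeneity affects only a lower-order term of (4) and (6). The original rates remain valid, with a suitable constant, even where the global gradient bound of [1] fails.

## Appendix

### A. Technicalities

We use three textbook facts [16]. If $\nabla\phi$ is $\lambda$-Lipschitz, then
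$$\phi(y)\le\phi(x)+\langle\nabla\phi(x),y-x\rangle+\tfrac\lambda2\|y-x\|^2,\qquad \|\nabla\phi(x)\|^2\le2\lambda\big(\phi(x)-\inf\phi\big).$$
If $\phi$ is $\alpha$-strongly convex, then $2\alpha(\phi(x)-\min\phi)\le\|\nabla\phi(x)\|^2$.

Under Assumption 1, $\nabla F$ is $\beta$-Lipschitz and $\nabla J$ is $\beta_J$-Lipschitz. If Assumption 2 also holds, then $F$ and $J$ are $\alpha$-strongly convex and $\alpha\le\beta\le\beta_J$.

### B. Proof of Lemma 1

Write $|X|=(\mathbb E_t\|X\|^2)^{1/2}$. Since $P$ is an orthogonal projection with $\mathbb E_tP=\tau I$,
$$|PX|=\sqrt\tau\,|X|\quad\text{whenever $X$ is independent of $P$ given the past.}\tag{7}$$

*Local steps.* With $\xi_j=\nabla\widetilde F(Y_j)-\nabla F(Y_j)$,
$$W-Y_r=\mu\sum_{j<r}\Big[\nabla F(W)+\xi_j+\big(\nabla F(Y_j)-\nabla F(W)\big)\Big].\tag{8}$$
The $\xi_j$ are martingale differences, hence orthogonal, so $|\mu\sum_{j<r}\xi_j|\le\mu\sqrt R\,\sigma_1=hs$ for $r\le R$. Let $D=\max_{r\le R}|Y_r-W|$, which is finite by induction on $r$. The triangle inequality in (8) gives $D\le h(\|\nabla F(W)\|+s+\beta D)$. As $h\beta\le1/2$,
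$$D\le2h\big(\|\nabla F(W)\|+s\big).$$
For $r=R$, (8) reads $Y_R=W-hg$ with $g=\nabla F(W)+\xi+\omega$, where $\xi$ and $\omega$ are the averages of the second and third terms in the bracket. They are independent of $P$ and satisfy
$$\mathbb E_t\xi=0,\qquad|\xi|\le s,\qquad|\omega|\le\beta D.$$

*Regularization step.* Let $K=P(I-hQ)P$. Since $0\preceq hQ\preceq I$, we have $\|KX\|\le\|PX\|$ for all $X$. Substituting $Y_R=W-hg$ in (2) gives
$$Z=PQW+Kg=P\nabla J(W)+K\xi+B,\qquad B:=K\omega-hPQP\nabla F(W).\tag{9}$$
By (7), the three terms satisfy
$$|P\nabla J(W)|=\sqrt\tau\,\|\nabla J(W)\|,\qquad|K\xi|\le\sqrt\tau\,s,\qquad|B|\le\sqrt\tau\big(\beta D+h\eta\rho\|\nabla F(W)\|\big)\le\sqrt\tau\,b.$$
This proves the bound on $\mathbb E_t\|Z\|^2$.

By independence, $\mathbb E_tK\xi=0$, so $\mathbb E_tZ-\tau\nabla J(W)=\mathbb E_tB$. Since $B=PB$, every fixed unit vector $U$ satisfies
$$\langle U,\mathbb E_tB\rangle=\mathbb E_t\langle PU,B\rangle\le|PU|\,|B|\le\tau b.\qquad∎$$

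### C. Convergence for Strongly Convex Cases (Proof of Theorem 1)

Let $0<h\le\bar h$, $W=W^{(t)}$, $X=W-W^*$, and $\delta=J(W)-J(W^*)$. By Lemma 1,
$$\begin{aligned}\frac{\mathbb E_t\|X-hZ\|^2-\|X\|^2}{h\tau}&\le-2\langle\nabla J(W),X\rangle+2b\|X\|+3h\big(\|\nabla J(W)\|^2+s^2+b^2\big)\\&\le-\delta-\frac\alpha2\|X\|^2+3hs^2+\frac{3b^2}\alpha.\end{aligned}$$
The second line uses $3h\le1/\alpha$ and
$$\langle\nabla J(W),X\rangle\ge\delta+\frac\alpha2\|X\|^2,\qquad 2b\|X\|\le\frac\alpha2\|X\|^2+\frac{2b^2}\alpha,\qquad 3h\|\nabla J(W)\|^2\le6h\beta_J\delta\le\delta.$$
Next, $\|\nabla F(W)\|\le\beta\|X\|+\sigma_*$ and $12h\beta\beta_J\le\alpha$ give
$$\frac{3b^2}\alpha\le\frac{36h^2}\alpha\big(\beta^2\beta_J^2\|X\|^2+\beta_J^2\sigma_*^2+\beta^2s^2\big)\le\frac\alpha4\|X\|^2+\frac{36h^2\beta_J^2\sigma_*^2}\alpha+3hs^2.$$
With $c=h\tau\alpha/4$ and $\psi(h)=6hs^2+36h^2\beta_J^2\sigma_*^2/\alpha$, we obtain
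$$\mathbb E\big[J(W^{(t)})-J(W^*)\big]\le\frac{(1-c)\,\mathbb E\|W^{(t)}-W^*\|^2-\mathbb E\|W^{(t+1)}-W^*\|^2}{h\tau}+\psi(h).$$

Multiply by $\theta^{(t)}/\Theta_T$ and sum over $t<T$. The distances telescope. If $cT\ge1$, then $\Theta_T=((1-c)^{-T}-1)/c\ge e^{cT}/(4c)$, so the convexity of $J$ gives
$$\mathbb E\big[J(\widetilde W^{(T)})-J(W^*)\big]\le\frac{\Delta^{(0)}}{h\tau\Theta_T}+\psi(h)\le\alpha\Delta^{(0)}e^{-cT}+\psi(h).\tag{10}$$

Put $h_0=4/(\alpha\tau T)\le\bar h$. Then $cT=h/h_0$, and (3) says that $\psi(h_0)\le V$. If $V=0$, take $h=\bar h$. Otherwise, let $\Lambda=\log(e+\alpha\Delta^{(0)}/V)\ge1$ and take $h=\min\{\bar h,\Lambda h_0\}\ge h_0$. Then
$$\psi(h)\le\Lambda^2V,\qquad\alpha\Delta^{(0)}e^{-h/h_0}\le\alpha\Delta^{(0)}e^{-\bar h/h_0}+V,$$
and (10) gives (4). ∎

### D. Convergence for Nonconvex Cases (Proof of Theorem 2)

If $\Delta_J=0$, the initial point is optimal and we take $\mu=0$. Otherwise, let $0<h\le\bar h$ and $\gamma=h\beta_J\le1/12$. Note that $b^2\le8\gamma^2(\|\nabla F(W)\|^2+s^2)$. By smoothness, Lemma 1, and $b\|\nabla J\|\le\frac14\|\nabla J\|^2+b^2$,
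$$\begin{aligned}\frac{\mathbb E_tJ(W-hZ)-J(W)}{h\tau}&\le-\|\nabla J(W)\|^2+b\|\nabla J(W)\|+\frac{3\gamma}2\big(\|\nabla J(W)\|^2+s^2+b^2\big)\\&\le-\frac58\|\nabla J(W)\|^2+\frac98b^2+\frac{3\gamma}2s^2\\&\le-\frac58\|\nabla J(W)\|^2+9\gamma^2\|\nabla F(W)\|^2+3\gamma s^2.\end{aligned}$$
Let $G=\mathbb E\|\nabla J(W^{(t^*)})\|^2$ and $H=\mathbb E\|\nabla F(W^{(t^*)})\|^2$. Both are finite, by Lemma 1 and induction on $t$. Averaging over $t<T$ gives
$$\frac58G\le\frac A\gamma+3\gamma s^2+9\gamma^2H.\tag{11}$$
By (5), $H\le\sigma_2^2+G$. Since $9\gamma^2\le1/8$,
$$G\le\frac{2A}\gamma+6\gamma s^2+18\gamma^2\sigma_2^2.$$
Choosing $\gamma=\min\{\bar h\beta_J,\ \sqrt A/s,\ (A/\sigma_2^2)^{1/3}\}$, where division by zero gives $+\infty$, yields (6). ∎

### E. Nonconvex Cases without the Gradient Bound (Proof of Proposition 1)

We keep the notation of Appendix D, with $\bar h=\tilde\mu_2$ and $\Delta_J>0$. Inequality (11) did not use (5), so it suffices to bound $H$ in another way.

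Let $H_0=\|\nabla F(W^{(0)})\|^2$ and $n=\max\{1,\tau T\}$, and suppose that $\gamma^2n\le1/144$. Let $\bar b^2$ be the average of $\mathbb Eb^2$ over the $T$ rounds, so that $\bar b^2\le8\gamma^2(H+s^2)$. Split each step $Z$ into its conditional mean and a martingale difference. Lemma 1, with the Cauchy–Schwarz inequality for the means and orthogonality for the differences, gives for every $t\le T$
$$\begin{aligned}\mathbb E\|W^{(t)}-W^{(0)}\|^2&\le4h^2(\tau T)^2(G+\bar b^2)+6h^2\tau T(G+s^2+\bar b^2)\\&\le10h^2n^2(G+\bar b^2)+6h^2ns^2.\end{aligned}$$
Since $\nabla F$ is $\beta$-Lipschitz and $h\beta\le\gamma$,
$$H\le2H_0+20\gamma^2n^2G+160\gamma^4n^2(H+s^2)+12\gamma^2ns^2.$$
As $160\gamma^4n^2<1/100$, this implies $H\le3H_0+s^2+21\gamma^2n^2G$. Substituting in (11) and using $189\gamma^4n^2\le1/8$, we get
$$G\le\frac{2A}\gamma+8\gamma(s^2+H_0).$$
The choice $\gamma=\min\{\bar h\beta_J,\ 1/(12\sqrt{\tau T}),\ \sqrt{A/(s^2+H_0)}\}$ satisfies $\gamma^2n\le1/144$. Since $A\sqrt{\tau T}=\sqrt{A\beta_J\Delta_J}$, it gives
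$$G\le\frac{2\Delta_J}{\bar h\tau T}+34\sqrt{A\,(s^2+H_0+\beta_J\Delta_J)}.$$
This is the bound of Corollary 1(b) with $\sigma_2^2=H_0+\beta_J\Delta_J$. ∎
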